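# THE METHOD OF ATTRACTING CYLINDERS. HOW MUCH A NONLINEAR CONTROLLER OF FIXED ORDER CAN GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general linear tracking problem is considered with a disturbance bounded by one ellipsoid. Suppose that a nonlinear output controller makes the quadratic form of a cylinder strictly decrease on the boundary of the cylinder and outside it. Then a linear controller of the same order makes the cylinder attracting after dilation by $c_*=2.2232\ldots$ This constant is sharp, even if the cross-section may be chosen anew. If strict decrease is required only on the boundary, no constant suffices at the same order, but an absolute constant suffices with two additional controller states. For $m$ separate quadratic disturbance bounds and decrease on and outside the boundary, the worst factor grows as $\sqrt{\log m}$.

*Keywords:* tracking problem, attracting cylinder, fixed-order controller, nonlinear feedback.

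## 1. Introduction

Linear controllers that confine a disturbed plant to an invariant ellipsoid were designed in [2, 3]. The optimal linear observer-based controller for a trace criterion was found in [4]. In [1] ellipsoids were replaced by cylinders, which cover tracking and observation of unstable processes. That work gives sufficient conditions for a *linear* controller of *prescribed order* to have an attracting cylinder.

Linearity of the controller may be a real restriction. For an undisturbed plant with measured state, a quadratic form that decreases under some feedback also decreases under a linear one [5, 6]. This fails under parametric uncertainty [7], and nonlinear controllers can outperform linear ones in peak-to-peak gain [8]. For static estimation, linear rules are optimal up to logarithmic factors under broad assumptions [9]. None of these works bounds the loss in the size of an attracting cylinder or ellipsoid under output feedback of fixed order.

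The aim of the present work is to determine this loss. The structural condition of [1] turns out to be necessary for nonlinear controllers too, while its matrix inequalities are necessary up to explicit or absolute factors in the senses stated in Section 4. Sections 2 and 5 give the lower bounds.

Notation: $|\cdot|$ is the Euclidean norm, $A^+$ is the pseudoinverse, and a symmetric matrix is identified with its quadratic form. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

## 2. Motivating example

Let $L\ge1$ and $|f(t)|\le1$. Consider the plant
$$\dot x_1=-x_1+2x_2,\qquad \dot x_2=Lf+u,\qquad y_1=x_1-f,\qquad y_2=x_2-f \tag{1}$$
and the static controller
$$u=-k_0\,(y_2-y_1+h(y_1)), \tag{2}$$
where $h$ is odd and $h(t)=\min\{2t,\max\{20,t-1\}\}$ for $t\ge0$.

**Proposition 1.** *For large $k_0$, every trajectory of (1), (2) enters the disc $|x|\le20$, and $x^{\rm T}\dot x<0$ on its boundary for all $|f|\le1$. Under any static linear controller, every invariant ellipse centred at the origin has a semiaxis of length at least $\sqrt L/2$.*

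The proof is given in the Appendix. One scalar nonlinearity can thus improve the guarantee of [1] by an arbitrary factor. It is shown below that such a gain requires trajectories to be able to move away from the disc before entering it, and that two states of a linear controller reduce the gain to a constant.

## 3. Cylinders under nonlinear control

### 3.1. Problem statement

As in [1], the plant, the reference model and a controller of order $a_3$ are combined into one system
$$\dot s=As+Bv+Cf,\qquad z=Ks,\qquad v=\varphi(Ds+Ff). \tag{3}$$
Here $s=(x,x_r,x_c)\in\mathbb R^n$ and $v=(\dot x_c,u)$. The vector $Ds+Ff$ consists of $x_c$ and the measured outputs, which have no direct feedthrough from $u$. The target variable is $z\in\mathbb R^k$, and $\operatorname{rank}K=k$. Unless stated otherwise, the admissible disturbances are those with
$$f^{\rm T}Gf\le1,\qquad G\succ0. \tag{4}$$
In [1] the map $\varphi$ is linear. Here it is arbitrary.

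For $P\succ0$ put $V=z^{\rm T}Pz$ and $\mathcal C(P)=\{s\mid V\le1\}$. Following [1], this $(k,n)$-cylinder is *attracting* if it is invariant and $\limsup_{t\to\infty}V\le1$ on all trajectories.

**Definition 1.** The cylinder $\mathcal C(P)$ is *strictly invariant* if $\dot V<0$ for all $s$ with $V=1$ and all admissible $f$. It is *monotonically attracting* if the same holds for all $s$ with $V\ge1$.

For ellipsoids the second property is a form of quadratic boundedness [10]. For linear $\varphi$ the two properties coincide by homogeneity, and the cylinders constructed in [1] have both.

*Remark 1.* Definition 1 is pointwise, so no regularity of $\varphi$ is needed. Dependence on time, or on further internal states absent from $z$, is covered by freezing these arguments, provided the inequality holds for their frozen values.

### 3.2. The linear conditions

Put $J=(D(I-K^+K))^+$ and
$$H_1=KA(I-JD)K^+,\quad H_2=K(C-AJF),\quad H_3=KB,$$
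$$H_4=(I-DJ)DK^+,\quad H_5=(I-DJ)F.$$
For $p=(z,f)$ define
$$q(p)=z^{\rm T}P(H_1z+H_2f),\qquad U_1=\{p\mid H_3^{\rm T}Pz=0\},\qquad U_2=\{p\mid H_4z+H_5f=0\}.$$

Theorem 2 of [1] can be stated as follows. *Suppose that*
$$KA\ker K\subset\operatorname{range}KB,\qquad \ker K\cap\ker D\subset\ker KA, \tag{5}$$
*and that for some $\alpha>0$*
$$2q(p)+\alpha(z^{\rm T}Pz-f^{\rm T}Gf)\ \text{ is negative definite on } U_1 \text{ and on } U_2. \tag{6}$$
*Then $\mathcal C(P)$ is attracting for some linear $\varphi$.*

Condition (5) is the pseudoinverse identity of [1] in geometric form, and under (5) the matrices $H_i$ agree with those of [1]. Condition (6) is its pair of matrix inequalities, with $\mu_1,\mu_2$ eliminated by Finsler's lemma [6].

**Proposition 2.** *If $\mathcal C(P)$ is strictly invariant for some $\varphi$, then (5) holds.*

The proof is given in the Appendix. It uses only the disturbance $f=0$.

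## 4. Main results

### 4.1. Monotone attraction

Introduce the constants
$$\kappa=2+\sqrt3,\qquad \omega=\sqrt{\kappa^2+2\kappa}-\kappa=0.8931\ldots,\qquad c_*=\frac1{\sqrt{1-\omega^2}}=2.2232\ldots$$
They satisfy $\omega^2=2\kappa(1-\omega)$.

**Theorem 1.** *Let $\mathcal C(P)$ be monotonically attracting for (3), (4) with some $\varphi$. Then (5) holds, and (6) holds with $P/c_*^2$ in place of $P$. Hence $\mathcal C(P/c_*^2)$ is attracting for a linear controller of the same order.*

*No $c<c_*$ has this property, even if the linear controller may use any cylinder $\mathcal C(P')$ with $P'\succeq P/c^2$.*

Thus, if the conditions of [1] cannot guarantee $|z|\le r$, no controller of that order has a monotonically attracting cylinder $\mathcal C(P)$ on which $|z|\le r/c_*$.

### 4.2. Strict invariance

Under the weaker hypothesis the order must increase, by Proposition 1. The increase need not depend on the order of the plant.

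**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal C(P)$ be strictly invariant for (3), (4) with some controller of order $a_3$. Then a linear controller of order $a_3+2$, with additional state $\chi\in\mathbb R^2$, has an attracting $(k+2,n+2)$-cylinder*
$$\begin{bmatrix}z\\ \chi\end{bmatrix}^{\rm T}\widehat P\begin{bmatrix}z\\ \chi\end{bmatrix}\le1,\qquad \widehat P\succ0,$$
*on which $z^{\rm T}Pz\le c_0^2$. Without additional states no such constant exists.*

**Proposition 3.** *If $\operatorname{rank}KB=k$, strict invariance under (4) implies (5) and (6) with the same $P$.*

In particular, for the observation problem $z=x-x_c$ the conditions of [1] lose nothing.

### 4.3. Several disturbance bounds

It is suggested in [1] to replace (4) by separate bounds
$$f^{\rm T}G_if\le1,\quad i=1,\dots,m,\qquad G_i\succeq0,\quad \textstyle\sum_iG_i\succ0. \tag{7}$$

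**Theorem 3.** *Let $\mathcal C(P)$ be monotonically attracting for (3), (7) with some $\varphi$, and let $c=13\sqrt{\ln(500m)}$. Then (5) holds, and (6) holds for $P/c^2$ and some convex combination $G\succ0$ of the $G_i$. The growth rate $\sqrt{\log m}$ cannot be improved, even in the observation problem and with linear observers of arbitrary order.*

The proofs of Theorems 1–3 and Proposition 3 are given in the Appendix. The last assertions of the three theorems follow from Propositions 4, 1 and 5, respectively.

## 5. Examples

### 5.1. Stabilization problem

Put $\mu=\kappa/\omega=4.178\ldots$, $a=\kappa/(1+\mu)=0.720\ldots$ and $b=\mu a$, so that $a+b=\kappa$. For $0<\delta<1$ consider
$$\dot x_1=-x_1+\frac a\delta x_2+f,\qquad \dot x_2=\frac b\delta f+u,\qquad y_1=x_1-f,\qquad y_2=x_2-\delta f, \tag{8}$$
with $|f|\le1$ and $z=x$.

**Proposition 4.** *A smooth static controller makes the disc $|x|\le1+2\delta$ monotonically attracting for (8). For each $r<c_*$ and all sufficiently small $\delta$, no linear controller has an invariant cylinder $\{x^{\rm T}P'x\le1\}$ on which $|x|\le r$.*

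### 5.2. Observation problem

Let $m\ge3$ and $k=\lfloor\log_3m\rfloor$. A maximal $1$-separated subset of the unit sphere in $\mathbb R^k$ has at most $3^k$ points. List them, with repetitions, as the rows $d_1^{\rm T},\dots,d_m^{\rm T}$ of a matrix $D_1$. Consider
$$\dot x=0,\qquad y=D_1x+f,\qquad |f_i|\le1. \tag{9}$$

**Proposition 5.** *A smooth observer of order $k$ makes the cylinder $|x-x_c|\le7$ monotonically attracting for (9). If a linear observer of any order guarantees an asymptotic error at most $r$ for all $x$ and admissible $f$, then $r\ge\sqrt{2k/\pi}$.*

The linear bound is the classical estimate for the projection constant of Euclidean space [11], applied to an observer. Both propositions are proved in the Appendix.

## 6. Conclusion

Under one ellipsoidal disturbance bound, nonlinear control can improve the monotonically attracting cylinders of [1] by any factor below $c_*$, and by no factor above it. For strictly invariant cylinders the improvement is unbounded at fixed order and bounded once the linear controller receives two more states. These upper bounds concern quadratic cylinders, not the exact peak error. The best value of $c_0$, and whether one additional state suffices, are not determined here.

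## APPENDIX

**Lemma 1** (S-lemma [12]). *Let $q_0,q_1$ be quadratic forms on a finite-dimensional real space.*

*(a) If $q_0<0$ at all nonzero points where $q_1\ge0$, then $q_0+\lambda q_1\prec0$ for some $\lambda>0$.*

*(b) If $q_1$ takes a positive value and $q_0\le0$ wherever $q_1\ge0$, then $q_0+\lambda q_1\preceq0$ for some $\lambda\ge0$.*

**Proof of Proposition 2.** Let $s_0\in\ker K$ violate one of the inclusions (5). Choose $z$ with $V=1$ and $z^{\rm T}PKAs_0>0$. If the first inclusion is violated, choose it so that also $z^{\rm T}PKB=0$. Take $s=K^+z+ts_0$ and $f=0$. The control term in $\dot V$ is zero in the first case and independent of $t$ in the second. Hence $\dot V\to+\infty$ as $t\to+\infty$, a contradiction. ∎

Until the proofs of the examples, coordinates are chosen so that $P=I$ and, under (4), $G=I$. Put
$$\mathcal N=\ker H_3^{\rm T},\qquad d(x)=-x^{\rm T}H_1x\quad(x\in\mathcal N).$$
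Call $p=(z,f)$ a *test point* if $f$ is admissible and $|z|=1$. Under monotone attraction, $|z|\ge1$ is allowed. Write $p_i=(z_i,f_i)$.

**Lemma 2.** *Let $p_1\in U_1$, $p_2\in U_2$ and $\sigma,\tau>0$. If $p_1+\sigma p_2$ and $p_1-\tau p_2$ are test points, then $q(p_1)+\sigma\tau q(p_2)<0$.*

*Proof.* Since $KJ=0$, the state $s=K^+z-J(DK^+z+Ff)$ satisfies $Ks=z$. At this state Definition 1 gives, for each test point,
$$q(p)+z^{\rm T}H_3\varphi(H_4z+H_5f)<0.$$
The two given points have the same argument of $\varphi$. Average their inequalities with weights $\tau/(\sigma+\tau)$ and $\sigma/(\sigma+\tau)$. The terms linear in $p_2$ cancel, and $z_1^{\rm T}H_3=0$. ∎

**Lemma 3.** *Assume strict invariance under (4).*

*(a) There are $\beta_1,\beta_2>0$ with $q(p)<\beta_i(|f|^2-|z|^2)$ on $U_i\setminus\{0\}$. Consequently*
$$d(x)\ge\beta_1|x|^2+\frac{|H_2^{\rm T}x|^2}{4\beta_1}\ge|x|\,|H_2^{\rm T}x|,\qquad x\in\mathcal N. \tag{A.1}$$

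*(b) If $p_i\in U_i$, $|z_1|<|f_1|$ and $|z_1|^2+|z_2|^2\ge4(|f_1|^2+|f_2|^2)$, then $q(p_1)+q(p_2)<0$.*

*(c) If $e\in\mathcal N$, $|e|=1$, $p\in U_2\setminus\{0\}$ and $2|e^{\rm T}z||f|\le|z|^2$, then $q(p)<2d(e)|f|^2$.*

*Proof.* (a) Lemma 2 with one zero vector shows that $q<0$ at nonzero points of $U_i$ with $|z|\ge|f|$. Apply Lemma 1(a). Optimizing over $f$, which is free in $U_1$, gives (A.1).

(b) Scale so that $|z_1|^2+|z_2|^2=1$. Then $|z_1|<1/2$. The roots of $|z_1+tz_2|^2=1$ have product $-1$ and satisfy $t^2\le(1+|z_1|)/(1-|z_1|)\le3$. At both roots $|f_1+tf_2|^2\le(1+t^2)/4\le1$, so Lemma 2 applies.

(c) The claim is immediate if $z=0$ or $|z|\ge|f|$. Otherwise scale so that $|f|=1$, and define $\lambda>0$ and $t$ by
$$\lambda^2\Big(1-\frac{(e^{\rm T}z)^2}{|z|^2}\Big)=1-|z|^2,\qquad t=-\frac{\lambda e^{\rm T}z}{|z|^2}.$$
Then $\lambda\le1$ and $|t|\le1/2$. The vector $\lambda e+tz$ is orthogonal to $z$ and has squared length $1-|z|^2$. So for $p_1=(\lambda e,-tf)$ both $p_1+(t\pm1)p$ are test points. Lemma 2 and (A.1) give $(1-t^2)q(p)<(1+|t|)d(e)$. ∎

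**Proof of Proposition 3.** Here $U_1=\{z=0\}$, so (6) holds with $\alpha=2\beta_2$. ∎

By Lemma 1(a) on $U_1\times U_2$, condition (6) holds for $P/c^2$ provided that all nonzero pairs satisfy
$$|z_1|^2+|z_2|^2\ge c^2(|f_1|^2+|f_2|^2)\ \Longrightarrow\ q(p_1)+q(p_2)<0. \tag{A.2}$$
For $c\ge2$, parts (a) and (b) of Lemma 3 leave only the pairs with $|z_2|<|f_2|$ to be checked.

**Proof of Theorem 1.** Take such a pair satisfying the premise of (A.2) with $c=c_*$, and scale it so that $|f_2|=1$. Then $|z_1|^2-c_*^2|f_1|^2>c_*^2-1$. Put $e=z_1/|z_1|$, changing the sign of $p_1$ if necessary so that $e^{\rm T}z_2\ge0$.

Let $\tau=\sqrt3-1$, $\sigma=2-\tau$ and $p_1'=((1+\tau)e,-(1-\tau)f_2)\in U_1$. The points
$$p_1'+\sigma p_2=((1+\tau)e+\sigma z_2,\ f_2),\qquad p_1'-\tau p_2=((1+\tau)e-\tau z_2,\ -f_2)$$
are test points. By Lemma 2 and (A.1),
$$q(p_2)<\frac{(1+\tau)^2+(1+\tau)(1-\tau)}{\sigma\tau}\,d(e)=\kappa\,d(e).$$
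On the other hand,
$$\frac{-q(p_1)}{d(e)}\ge|z_1|^2-|z_1||f_1|\ge\frac{1+\omega}2\big(|z_1|^2-c_*^2|f_1|^2\big)>\frac{1+\omega}2(c_*^2-1)=\kappa.$$
The middle inequality holds because the difference of its sides is $((1-\omega)|z_1|-|f_1|)^2/(2-2\omega)$. This proves (A.2). ∎

**Proof of Theorem 2.** Regard $\dot z=H_1z+H_2f$ as a linear function of $p$. For a linear or quadratic function of $z$, a dot denotes its derivative in the direction $\dot z$.

*Step 1. Reduction.* It suffices to find $\alpha>0$ and $P_1,Q_1\succ0$ such that $Q_1\preceq c_0^2I$, the matrix $Q_1-P_1^{-1}$ is positive semidefinite of rank at most two, and
$$\begin{aligned}2z^{\rm T}P_1\dot z+\alpha(z^{\rm T}P_1z-|f|^2)&<0&&\text{on }U_2\setminus\{0\},\\ 2x^{\rm T}H_1Q_1x+\alpha x^{\rm T}Q_1x+|H_2^{\rm T}x|^2/\alpha&<0&&\text{on }\mathcal N\setminus\{0\}.\end{aligned} \tag{A.3}$$
Indeed, use the standard completion [13]: write $P_1-Q_1^{-1}=RR^{\rm T}$ with $R\in\mathbb R^{k\times2}$, and put
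$$\widehat P=\begin{bmatrix}P_1&R\\R^{\rm T}&I\end{bmatrix}\succ0.$$
The leading block of $\widehat P^{-1}$ is $Q_1$, so $|z|\le c_0$ on the cylinder.

Append $\chi$ to the controller state and to the target variable. This preserves (5). The new $U_2$ is given by $\chi=0$, $(z,f)\in U_2$. The new $U_1$ is given by $\widehat P(z,\chi)=(x,0)$ with $x\in\mathcal N$, and there $z=Q_1x$. After maximization over $f$ on $U_1$, condition (6) for $\widehat P$ becomes (A.3).

If $\mathcal N=\{0\}$, Proposition 3 applies. Next let $\beta_1\ge\beta_2$, and put $\Delta_i=|z_i|^2-4|f_i|^2$. For a pair with $\Delta_1+\Delta_2\ge0$ and $|z_2|<|f_2|$ we have $\Delta_1>0$, so
$$q(p_1)+q(p_2)<-\beta_1\Delta_1-\beta_2\Delta_2\le0.$$
Thus (A.2) holds with $c=2$, and $P_1=Q_1^{-1}=I/4$ will do.

Assume from now on that $\mathcal N\ne\{0\}$ and $\beta_1<\beta_2$. We shall find $\beta\ge\beta_1$ and $W,Q\succ0$, with $Q-W^{-1}\succeq0$ of rank at most two, such that
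$$\begin{gathered}Q\preceq c_2I,\qquad \dot W\le\beta(c_2|f|^2-c_1W)\ \text{ on }U_2,\\ -x^{\rm T}H_1Qx\ge c_1(d(x)+\beta|x|^2)\ \text{ on }\mathcal N,\end{gathered} \tag{A.4}$$
where $c_1,c_2>0$ are absolute constants. Since $|H_2^{\rm T}x|^2\le4\beta d(x)$, this yields (A.3). One first takes $\alpha/\beta$ to be a small absolute constant, and then $P_1=W/c_3$, $Q_1=c_3Q$ with a large absolute $c_3$.

Let $a$ be the second smallest eigenvalue of $d$ on $\mathcal N$, with $a=\infty$ if $\dim\mathcal N=1$. Put
$$b=\min\{a,\beta_2\},\qquad \gamma=\min\{|H_1^{\rm T}e|\mid e\in\mathcal N,\ |e|=1\}.$$
Both numbers are at least $\beta_1$. If $a<\infty$, every $z$ is orthogonal to a unit $e\in\mathcal N$ with $d(e)\le a$, so $q\le2a|f|^2$ on $U_2$ by Lemma 3(c). When $a<\beta_2$, average this with Lemma 3(a), giving the latter weight $a/\beta_2$. In all cases
$$q\le b(3|f|^2-|z|^2)\quad\text{on }U_2. \tag{A.5}$$

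*Step 2. A rank-one correction of $Q$.* Let $0<\mu\le\min\{a,\gamma\}$. We claim that some $g$ with $|g|\le1$ satisfies
$$-x^{\rm T}H_1(I+gg^{\rm T})x\ge d(x)/2+\mu|x|^2/80,\qquad x\in\mathcal N. \tag{A.6}$$

Let $e_1$ be a lowest unit eigenvector of $d$, and let $\mathcal K=\{x\in\mathcal N\mid e_1^{\rm T}x\ge\frac{\sqrt3}2|x|\}$. Outside $\pm\mathcal K$ we have $d(x)\ge\mu|x|^2/4$.

For $x,x'\in\mathcal K$ we have $x^{\rm T}x'\ge|x||x'|/2$. Pairing with $x'$ shows that $|\mu x-H_1^{\rm T}x'|\ge\mu|x|/2$. The same norm is at least $\mu(|x'|-|x|)$, and hence at least $\mu(|x|+|x'|)/5$. The convex set
$$\{\mu x-H_1^{\rm T}x'\mid x,x'\in\mathcal K,\ e_1^{\rm T}(x+x')=1\}$$
therefore lies at distance at least $\mu/5$ from zero. Separation gives a unit $g_0$ with $x^{\rm T}g_0\ge e_1^{\rm T}x/5$ and $-x^{\rm T}H_1g_0\ge\mu e_1^{\rm T}x/5$ on $\mathcal K$.

The form $d_0(x)=-(x^{\rm T}g_0)(x^{\rm T}H_1g_0)$ is thus at least $3\mu|x|^2/100$ on $\pm\mathcal K$. So $\max\{d,d_0\}>\mu|x|^2/40$ for all $x\ne0$. By Lemma 1(a), $(1-t)d+td_0\ge\mu|x|^2/40$ for some $t\in(0,1)$. The vector $g=\sqrt{t/2}\,g_0$ satisfies (A.6).

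Let $b_0\ge2$ be an absolute constant, to be chosen last. If $b\le b_0\gamma$, then (A.5) and (A.6) with $\mu=b/b_0$ give (A.4) for $\beta=b$, $W=I$, $Q=I+gg^{\rm T}$.

It remains to treat $b>b_0\gamma$. Rescale time so that $\gamma=1$, and take $\beta=1$. The implied constants below do not depend on $b_0$.

*Step 3. The slow direction.* Let $e$ attain $\gamma$. Put $w=H_1^{\rm T}e$, $\xi=e^{\rm T}z$ and
$$\tilde d(x)=d(x)+|x|^2,\qquad \nu(z)=\max\{x^{\rm T}z\mid x\in\mathcal N,\ \tilde d(x)\le1\}.$$
The square of the seminorm $\nu$ is a quadratic form. We have $|w|=1$, $0<d(e)=-e^{\rm T}w\le1$ and $|\dot\xi|\le|z|+|f|$.

For $x\in\mathcal N$, minimality of $e$ gives $x^{\rm T}H_1w=x^{\rm T}e$. Also $x^{\rm T}H_1e=-x^{\rm T}w-2d(x,e)$, where $d(\cdot,\cdot)$ is the symmetric bilinear form of $d$. With (A.1) this gives
$$|\xi|/\sqrt2\le\nu(z)\le|z|,\quad \nu(H_2f)\le2|f|,\quad \nu(H_1e)\le3,\quad \nu(H_1w)\le1. \tag{A.7}$$

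Put $Q_0=I-ee^{\rm T}+\varepsilon(e-w)(e-w)^{\rm T}$. Write $x\in\mathcal N$ as $te+x'$ with $x'\perp e$. The trace of $d$ on any plane in $\mathcal N$ is at least $a>b_0$, so $d(x')\ge(b_0-1)|x'|^2$. Both $x^{\rm T}(e-w)$ and $-x^{\rm T}H_1(e-w)$ equal $t(1+d(e))+O(\tilde d(x')^{1/2})$. Hence
$$-x^{\rm T}H_1Q_0x\ge d(x')-|t||x'|+\varepsilon\big(t^2/2-O(\tilde d(x'))\big).$$
Fix a small absolute $\varepsilon$ and require $b_0\ge1+4/\varepsilon$. Then $|t||x'|\le\varepsilon t^2/4+d(x')/4$, and
$$-x^{\rm T}H_1Q_0x\gtrsim\tilde d(x),\qquad x\in\mathcal N. \tag{A.8}$$

*Step 4. A rank-one correction of $W$.* All inequalities in $p$ are now on $U_2$. For $\Lambda\ge1$ introduce the inner-product norms
$$\|z\|^2=|z|^2/\Lambda+\nu(z)^2,\qquad [p]^2=\|z\|^2+(\|\dot z\|^2+|f|^2)/\Lambda^2.$$

Suppose $p\ne0$ and $\|z\|^2\ge5\xi^2+|f|^2/\Lambda^2$. Then $|z|^2\ge2|\xi||f|$ or $\nu(z)\ge2|\xi|$. In the first case $q<2|f|^2$ by Lemma 3(c). In the second, some $x\in\mathcal N$ has $\tilde d(x)\le1/4$ and $x^{\rm T}z=\xi$. The unit vector along $e-x$ is orthogonal to $z$ and has $d\le9$, so $q<18|f|^2$. By Lemma 1(a), for some $\lambda>0$,
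$$q+\lambda(\Lambda^2\|z\|^2-5\Lambda^2\xi^2-|f|^2)\le18|f|^2. \tag{A.9}$$
For large $\Lambda$ one may take $\lambda\le1$. Indeed, the second case alone gives $q-18|f|^2+\lambda_0(\nu^2-4\xi^2)\prec0$ for some $\lambda_0>0$, and $\lambda=\lambda_0/\Lambda^2$ then works.

Let $\varrho(\Lambda)$ be the norm of the functional $\xi$ on $(U_2,[\cdot])$. It is continuous in $\Lambda$. Suppose $\varrho\le1/10$. The Riesz representation of $\xi$ then gives a linear function $\eta(z)$ with
$$|\eta|\le\|z\|/10,\qquad |\xi-\dot\eta/\Lambda|\le(\|z\|+|f|/\Lambda)/10.$$
For $\ell=\xi-\eta$ it follows that $\dot\ell=-\Lambda(\xi-r)$, where $|r|\le\|z\|/10+2|p|/\Lambda$. Since $2(\xi-\eta)(\xi-r)\ge\xi^2-\eta^2-r^2$,
$$2\Lambda\ell\dot\ell\le-\Lambda^2\xi^2+0.03\,\Lambda^2\|z\|^2+8|p|^2.$$
Together with (A.9), this shows that $W_1=|z|^2+10\lambda\Lambda\ell^2$ satisfies
$$\dot W_1\le-\lambda\Lambda^2\|z\|^2+O(1+\lambda)|p|^2. \tag{A.10}$$

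Suppose that $\varrho\le1/10$ and $\lambda\le1$ are possible for the same $\Lambda$. Put $W=W_1+t|z|^2$, where $tb$ is a sufficiently large absolute constant. For large $b_0$ we have $t\le1$. By (A.5),
$$\dot W\le O(|f|^2)-|z|^2-\lambda\Lambda^2\|z\|^2,\qquad W\lesssim|z|^2+\lambda\Lambda^2\|z\|^2.$$
Take $Q=(I+gg^{\rm T})/(1+t)$ with $g$ from (A.6) for $\mu=1$. Then (A.4) and the rank condition hold.

*Step 5. The remaining case.* Otherwise $\varrho>1/10$ for large $\Lambda$. If $\varrho(1)\ge1/10$, take $\Lambda=1$ and $W_2=0$. If not, choose $\Lambda$ with $\varrho=1/10$. Then $\lambda>1$, and we take $W_2=W_1/\lambda$. In both cases $W_2=\theta|z|^2+\ell_1^2$ with $0\le\theta\le1$ and $\ell_1$ linear, and
$$W_2\lesssim\Lambda^2\|z\|^2,\qquad \dot W_2\le-\Lambda^2\|z\|^2+O(|p|^2).$$

Since $\varrho\ge1/10$, some $p_0=(z_0,f_0)\in U_2$ has $e^{\rm T}z_0=1$ and $[p_0]\le10$. In particular,
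$$|z_0|\le10\Lambda^{1/2},\qquad |\dot z_0|\le10\Lambda^{3/2},\qquad |f_0|\le10\Lambda.$$
The vector $\tilde z=z-\xi z_0$ is orthogonal to $e$, and $|\tilde z|\lesssim\Lambda^{1/2}\|z\|$. Lemma 3(c) gives $q(p-\xi p_0)\le2|f-\xi f_0|^2$. Therefore
$$\tfrac12\tfrac{d}{dt}|\tilde z|^2=q(p-\xi p_0)+\xi\tilde z^{\rm T}\dot z_0-\dot\xi\,\tilde z^{\rm T}z_0\lesssim\Lambda^2\|z\|^2+|p|^2.$$
For any $\Gamma\ge1$ we also have $2\Gamma\Lambda\xi\dot\xi\le\Lambda^2\|z\|^2/4+16\Gamma^2|p|^2$. Put
$$W=W_2+\varepsilon_1|\tilde z|^2+\Gamma\Lambda\xi^2+t|z|^2.$$
Here $\varepsilon_1\le1$ is a small absolute constant, $\Gamma$ is an absolute constant fixed below, and $tb$ is a large absolute multiple of $\Gamma^2$. The constant $b_0$ is chosen so that $t\le1$. By (A.5),
$$\dot W\le-\Lambda^2\|z\|^2/2+O(\Gamma^2)|f|^2,\qquad W\lesssim\Gamma\Lambda^2\|z\|^2.$$
This is the inequality for $W$ in (A.4).

Using $|z|^2=|z-\xi e|^2+\xi^2$ and completing the square, we get
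$$W_0:=W-\ell_1^2=\vartheta|z-\xi z_*|^2+\Gamma'\xi^2,$$
where $\varepsilon_1\le\vartheta\le3$, $\Gamma'\ge\Gamma\Lambda$, and $z_*$ is a convex combination of $e$ and $z_0$. Since $e^{\rm T}z_*=1$,
$$W_0^{-1}=(I-ee^{\rm T})/\vartheta+z_*z_*^{\rm T}/\Gamma'.$$
Set $Q=Q_0/\vartheta+z_*z_*^{\rm T}/\Gamma'$. Each of $Q-W_0^{-1}$ and $W_0^{-1}-W^{-1}$ is positive semidefinite of rank at most one. Also $Q\lesssim I$, because $|z_*|^2\le100\Lambda$.

Finally, (A.7) and $H_1z_0=\dot z_0-H_2f_0$ give $\nu(z_*)\le10$ and $\nu(H_1z_*)\le30\Lambda$. So
$$|x^{\rm T}H_1z_*z_*^{\rm T}x|/\Gamma'\le300\,\tilde d(x)/\Gamma,\qquad x\in\mathcal N.$$
For a large absolute $\Gamma$, this and (A.8) give the last inequality of (A.4). ∎

**Proof of Theorem 3.** We combine Lemma 2 with the randomized rounding of [14, 15]. On $U_1\times U_2$ consider the forms
$$\mathbf q=q(p_1)+q(p_2),\qquad \mathbf n=|z_1|^2+|z_2|^2,\qquad \mathbf g_i=f_1^{\rm T}G_if_1+f_2^{\rm T}G_if_2.$$
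It suffices to find $\lambda_i>0$ with $\mathbf q+\sum\lambda_i(\mathbf n-c^2\mathbf g_i)\prec0$. One then takes $\alpha=2\sum\lambda_i$ and $G=\sum\lambda_iG_i/\sum\lambda_i$.

If there are none, separation gives a nonzero $Z\succeq0$ with $\operatorname{tr}Z\mathbf q\ge0$ and $\operatorname{tr}Z\mathbf n\ge c^2\operatorname{tr}Z\mathbf g_i$ for all $i$. As $\mathbf n+\sum\mathbf g_i\succ0$, we may normalize $\operatorname{tr}Z\mathbf n=1$. Write $Z=RR^{\rm T}$ with $R^{\rm T}\mathbf nR$ diagonal. Evaluate the forms at $R\epsilon$, where $\epsilon$ has independent uniform signs. Then $\mathbf n=1$.

The variable $Y=\mathbf q-\mathbb E\mathbf q$ has degree at most two, so $\mathbb EY^4\le81(\mathbb EY^2)^2$ by Bonami's inequality [16]. Hölder's inequality gives $\mathbb E\max\{Y,0\}=\mathbb E|Y|/2\ge(\mathbb EY^2)^{1/2}/18$. By Cauchy–Schwarz, $\Pr(\mathbf q\ge0)\ge1/324$.

Next, $c^2\mathbf g_i=|M\epsilon|^2$ with $\operatorname{tr}M^{\rm T}M\le1$. For a standard Gaussian vector $\zeta$,
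$$\mathbb Ee^{|M\epsilon|^2/4}=\mathbb Ee^{\zeta^{\rm T}M\epsilon/\sqrt2}\le\mathbb Ee^{|M^{\rm T}\zeta|^2/4}\le\sqrt2.$$
Thus $\Pr(\max_i\mathbf g_i>1/40)\le m\sqrt2\,e^{-c^2/160}<1/324$.

After scaling, some pair has $\mathbf q\ge0$, $\mathbf n=8$ and all $\mathbf g_i\le1/5$. Change the sign of $p_2$ if necessary so that $z_1^{\rm T}z_2\ge0$. Take $(\sigma,\tau)=(2,\frac12)$ if $|z_1|\ge|z_2|$, and $(\frac12,2)$ otherwise. Since $\max|z_i|\ge2$ and $1+\sigma^2,1+\tau^2\le5$, both points in Lemma 2 are test points. Hence $\mathbf q<0$, a contradiction. ∎

The two planar examples share the following observation. Let a linear controller make $\{x^{\rm T}P'x\le1\}$ invariant, with $|x|\le r$ on this set. Then $S=r^2P'\succeq I$. Set the controller state, if any, to zero, so that $u$ is linear in $y$. Invariance, homogeneity and Lemma 1(b) give $\alpha\ge0$ with
$$x^{\rm T}S\dot x+\alpha(x^{\rm T}Sx-r^2f^2)\le0\quad\text{for all }x,f. \tag{A.11}$$
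Write $x^{\rm T}Sx=\rho_1x_1^2+\rho_2(x_2+\theta\delta x_1)^2$, where $\rho_1,\rho_2\ge1$ and $\delta=1$ for plant (1).

**Proof of Proposition 1.** At $x=(1,-\theta)$, $f=0$, inequality (A.11) gives $\alpha\le1+2\theta$, so $\theta\ge-1/2$. At $x=(1,1)$, $f=1$ we have $y=0$, and it gives
$$(1+\theta)(L+\theta)\le\alpha r^2\le2(1+\theta)r^2.$$
Hence $r^2\ge L/4$.

For controller (2) put $\sigma=x_2-x_1+h(x_1-f)$. Let $|x|=20$ and $x_2>0$. If $x_1\ge0$, then $\sigma\ge\min\{x_1+x_2-2,\ x_2+20-x_1\}>0$. If $x_1<0$, then $\sigma\ge x_2+|x_1|-20>0$. By symmetry, $x_2\sigma>0$ on the circle whenever $x_2\ne0$. The expression
$$x^{\rm T}\dot x=-x_1^2+2x_1x_2+Lx_2f-k_0x_2\sigma$$
is negative at $x_2=0$. By compactness it is negative on the whole circle for large $k_0$.

To prove attraction, put $\varsigma=x_2-x_1+h(x_1)$. Then $\dot x_1=x_1-2h(x_1)+2\varsigma$. The function $h(t)-t$ is $1$-Lipschitz, and $20/21\le h(t)/t\le2$. Almost everywhere, therefore,
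$$\tfrac d{dt}|x_1|\le-\tfrac12|x_1|+2|\varsigma|,\qquad \tfrac d{dt}|\varsigma|\le3|x_1|-(k_0-2)|\varsigma|+2k_0+L.$$
For $k_0\ge L+42$ the comparison system is stable and gives $\limsup|\varsigma|\le3$, $\limsup|x_1|\le12$. Hence $\limsup|x_2|\le15$ and $\limsup|x|<20$. ∎

**Proof of Proposition 4.** Fix $y$ and put $w=-y_2/\delta$, $\lambda=y_1+w$. The pairs consistent with $y$ are $x=(\lambda+t,\delta t)$, $f=w+t$. On them
$$x^{\rm T}\dot x=-\lambda(\lambda-w)+\kappa t^2+t\tilde u,$$
where $\tilde u-\delta u$ depends only on $y$. This must be made negative on the compact set $T=\{t\mid |f|\le1,\ |x|\ge1+2\delta\}$. If $T$ is empty or lies strictly on one side of zero, a suitable $\tilde u$ clearly exists.

Otherwise let $\min T=-\tau\le0\le\sigma=\max T$, so that $\sigma+\tau\le2$. At both endpoints $|x_2|\le2\delta$, and hence $|x_1|>1$. These two values of $x_1$ differ by at most $2$, so they have the same sign, which by symmetry is positive. Then $\lambda>1+\tau$ and $w\le1-\sigma$, whence
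$$\lambda(\lambda-w)>(1+\tau)(\sigma+\tau)\ge\tfrac12(\sigma+3\tau)(\sigma+\tau)\ge\kappa\sigma\tau.$$
The choice $\tilde u=\kappa(\tau-\sigma)$ gives $\kappa t^2+t\tilde u\le\kappa\sigma\tau$ on $T$, as required.

For each $y$ the suitable controls form a convex set. By compactness of the range of $f$, each of them stays suitable near $y$. A partition of unity, as in [17], gives a smooth controller.

Now let (A.11) hold with $r<c_*$. At $x=(1,-\theta\delta)$ it implies $-1-a\theta+f+\alpha\le\alpha r^2f^2$ for all $f$. Thus $\alpha>0$ and
$$1+a\theta\ge\alpha+\frac1{4\alpha r^2}\ge\frac1r. \tag{A.12}$$
Since $1/r>0.4>1-a$, we have $\theta>-1$. At $x=(1,\delta)$, $f=1$ the measurement vanishes, and (A.11) gives
$$\alpha(r^2-1)\ge\rho_1a+\rho_2(1+\theta)(b+\theta\delta^2a)\ge\kappa+b\theta-\delta^2/4.$$
Here we used $b+\theta\delta^2a>0$ and $\theta(1+\theta)\ge-1/4$. Substitute $b=\mu a$ and (A.12). As $\mu+1>c_*^2$,
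$$\frac{\delta^2}4\ge\kappa-\mu+\alpha(\mu+1-r^2)+\frac\mu{4\alpha r^2}\ge\sqrt{\mu\Big(\frac{\mu+1}{r^2}-1\Big)}-(\mu-\kappa).$$
From $\mu=\omega/(2-2\omega)$ one finds that $\mu-\kappa=\omega/2$, and that the square root equals $\omega/2$ at $r=c_*$. The right-hand side strictly decreases in $r$, so it is positive for $r<c_*$. It does not depend on $\delta$, which gives a contradiction for small $\delta$. ∎

**Proof of Proposition 5.** Maximality of the separated set gives $\max_i|d_i^{\rm T}e|\ge|e|/2$ for all $e$. Put $\beta=\ln(2m)$, and let $\psi(y)$ minimize $\sum_i\cosh(\beta(y_i-d_i^{\rm T}\psi))$. This function is coercive with positive definite Hessian, so $\psi$ is smooth.

Comparison with $\psi=x$ gives $|y_i-d_i^{\rm T}\psi(y)|\le2$. Hence $|d_i^{\rm T}(x-\psi(y))|\le3$ and $|x-\psi(y)|\le6$. The observer $\dot x_c=\psi(y)-x_c$ yields $\dot z=-z+x-\psi(y)$, which proves the first claim.

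For a linear observer with zero initial state and constant $f$, the estimate has the form $M(t)y$. Taking $f=0$ and scaling $x$ shows that $M(t)D_1\to I$. The columns $l_i$ of $M(t)$ therefore satisfy $\sum|l_i|\ge\operatorname{tr}M(t)D_1\to k$. For a standard Gaussian $\zeta\in\mathbb R^k$,
$$\sqrt{2/\pi}\,\sum_i|l_i|=\mathbb E\max_{f\in\{\pm1\}^m}\zeta^{\rm T}M(t)f\le\sqrt k\max_{f\in\{\pm1\}^m}|M(t)f|.$$
Taking $x=0$ shows that the upper limit of the last maximum is at most $r$. Thus $r\ge\sqrt{2k/\pi}$. ∎
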